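# Minimax Bounds for Reinforcement Learning with a Large Myopic Exploration Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann et al. (2022) showed that ε-greedy reinforcement learning with a Bellman complete class is sample-efficient when the myopic exploration gap $\alpha$ is large and the Bellman Eluder dimension $d$ is small. Both conditions are meant to make exploration easy. Could a better algorithm rely on the first one alone? We show that it cannot, and we determine how much a large gap is worth by itself. With $A$ actions, horizon $H$ and an inverse polynomial gap, the minimax sample complexity is $A^{H/2}$ up to polynomial factors. This is the square root of the complexity without a gap. For every $d$ below this threshold, all algorithms need a number of episodes linear in $d$. If the optimal Q-function also has a relative action gap $\Delta$, the threshold drops to the volume of a Hamming ball of radius about $\ln(1/\alpha)/\Delta$. For constant $A$ and $\Delta$ the minimax complexity is then $H^{\Theta(\log H)}$, which is still not polynomial.

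## 1 Introduction

The myopic exploration gap of Dann et al. (2022) explains the success of ε-greedy by a local property of the task. A value function has a large gap if random perturbations of its greedy policy collect data that cover some better policy. Suppose every suboptimal function in a Bellman complete class $\mathcal F$ has gap at least $\alpha$. Their main theorem says that fitted Q-iteration then selects a suboptimal function in at most

$$\widetilde O\big(H^2 d\,\ln|\mathcal F|\,/\,\alpha^2\big)\tag{1}$$

episodes, where $d$ is the Bellman Eluder dimension.

The factor $d$ limits what (1) explains. A small $d$ already permits sample-efficient learning with no assumption on the gap (Jin et al., 2021). A large gap also appears to suffice by itself, since a learner could move to the better policy and repeat this $1/\alpha$ times. The $\Omega(S/\alpha^2)$ lower bound of Dann et al. does not decide the matter. It concerns one algorithm, and its instances are tabular, so that $d$ and the log-size of the class both grow with the number of states $S$. We therefore ask:

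> *How far can any algorithm reduce the dependence on $d$ in (1)?*

The answer is a threshold $\Psi$, which we call the search volume. Our contributions are as follows.

- We give an algorithm that replaces $d$ by $\Psi$, up to polynomial factors, for every myopic exploration rule and with no assumption on the dynamics. We always have $\Psi\le A^{H/2}$.
- We prove that every algorithm needs $d/\mathrm{poly}(H,A)$ episodes for all $d$ up to $\Psi$, evaluated at a polynomially rescaled gap. In the hard instances, *every* suboptimal function has a large gap under ε-greedy.
- We deduce minimax rates without a bound on $d$. The rate is $A^{H/2}$ in general, and it is quasi-polynomial under a constant relative action gap.

## 2 Preliminaries

**Episodic MDP.** The MDP has horizon $H$, actions $\mathcal A=\{0,\dots,A-1\}$ with $A\ge2$, and a fixed initial state $x_1$. Rewards are nonnegative and sum to at most $1$ in every episode. A policy $\pi$ has expected return $V^\pi$ and occupancy measures $\mu^\pi_h(x,a)$. The optimal return is $V^\star$ and the optimal Q-function is $Q^\star$.

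**Value function class.** The learner knows a finite class $\mathcal F=\mathcal F_1\times\dots\times\mathcal F_H$ of $[0,1]$-valued functions, with $f_{H+1}=0$. We write $f_h(x)=\max_a f_h(x,a)$. The greedy policy $\pi^f$ breaks ties toward the smallest action, its return is $V^f$, and $\Pi_{\mathcal F}$ is the set of greedy policies. We call $f$ suboptimal if $V^f<V^\star$. The Bellman operator and residual are

$$(\mathcal T_hf_{h+1})(x,a)=\mathbb E[r_h+f_{h+1}(x_{h+1})\mid x_h=x,a_h=a],\qquad \mathcal E_hf=f_h-\mathcal T_hf_{h+1}.$$

Inside expectations, $\mathcal E_hf$ is evaluated at $(x_h,a_h)$.

**Assumption 1 (Realizability and completeness).** For all $h$ we have $Q_h^\star\in\mathcal F_h$, and $\mathcal T_hf_{h+1}\in\mathcal F_h$ for every $f\in\mathcal F$.

**Myopic exploration gap.** An exploration mapping assigns a policy $\mathsf{expl}(f)$ to each $f$. For ε-greedy, this policy plays a uniform action with probability $\varepsilon$ at each step and follows $\pi^f$ otherwise.

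**Definition 1 (Dann et al., 2022).** The gap $\alpha(f,\mathcal F)$ is the supremum of $(V^{\pi'}-V^f)/\sqrt c$ over $\pi'\in\Pi_{\mathcal F}$ and $c\ge1$ such that

$$\mathbb E_{\pi}[(\mathcal E_hg)^2]\le c\,\mathbb E_{\mathsf{expl}(f)}[(\mathcal E_hg)^2]\quad\text{for all }g\in\mathcal F,\ h\in[H],\ \pi\in\{\pi',\pi^f\}.\tag{2}$$

Since $\mathcal F$ is finite, a positive supremum is attained.

**Bellman Eluder dimension.** At scale $\omega$, this is the largest $n$ for which there are a step $h$, a number $\omega'\ge\omega$, and pairs $(\pi_i,f^i)\in\Pi_{\mathcal F}\times\mathcal F$ such that $\sum_{j<i}(\mathbb E_{\pi_j}\mathcal E_hf^i)^2\le\omega'^2<(\mathbb E_{\pi_i}\mathcal E_hf^i)^2$ for all $i\le n$ (Jin et al., 2021). The notation $\widetilde O$ hides logarithmic factors, including those in $1/\omega$.

**Margin.** A function $f$ has *margin* $\Delta\in[0,1)$ if $f_h(x,a)\le(1-\Delta)f_h(x)$ for all $h$, $x$ and $a\ne\pi^f_h(x)$. Every function has margin $0$, so $\Delta=0$ is the setting of Dann et al. A unique best action with additive gap $\Delta$ at every state implies margin $\Delta$.

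**Words.** For $z\in\mathcal A^L$, let $|z|$ be its number of nonzero letters. The Hamming ball $\{z:|z|\le k\}$ has size

$$B(L,k)=\sum_{j\le\min\{k,L\}}\binom Lj(A-1)^j .$$

## 3 RL with Local Search

Fitted Q-iteration itself gains nothing from a large gap when $d$ is unbounded. Suppose action $0$ at $x_1$ pays $1/2$ and ends the episode, while the other actions enter an unrewarded tree with $A^{H-1}$ action sequences. Let the class consist of the zero function, the indicators of these sequences, and their backups. For $\varepsilon\le1/H$, each suboptimal function has gap at least $\frac12\sqrt{\varepsilon/A}$. Yet the indicator of an untried sequence, together with its backups, has zero regression loss. With unfavorable tie-breaking in the regression, the method selects suboptimal functions for $A^{H-1}$ episodes.

Our algorithm keeps an incumbent and replaces it only after verifying an improvement. It searches the first $L$ steps and the last $H-L$ steps separately. For a batch of episodes, let $\mathcal L_h(u,w)=\sum\big(u(x_h,a_h)-r_h-w(x_{h+1})\big)^2$.

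**Algorithm 1.** *Input:* $\mathcal F$, $\mathsf{expl}$, $\alpha$, $\delta$, $\Delta$, a split $L\in[H]$ and a radius $k$. Let $\iota=\ln\frac{90H|\mathcal F|^2}{\alpha\delta}$ and $n=\lceil C\iota/\alpha^2\rceil$ for a large absolute constant $C$. Start from any $f\in\mathcal F$ and repeat the following for at most $9/\alpha$ rounds.

1. **Explore myopically.** Run $\mathsf{expl}(f)$ for $H^2n$ episodes and set
$$\mathcal V=\Big\{v\in\mathcal F:\ \mathcal L_h(v_h,v_{h+1})\le\min_{u\in\mathcal F_h}\mathcal L_h(u,v_{h+1})+20\iota\ \text{ for all }h\Big\}.$$
Choose $g\in\mathcal V$ with margin $\Delta$. If there is none, return $f$.

2. **Search the first part.** Run $B(L,k)\,n$ episodes. In each, draw $z$ uniformly from the Hamming ball and play $a_h=\pi^g_h(x_h)+z_h \bmod A$ for $h\le L$. Let $p(z_{1:h})$ be the probability of the prefix $z_{1:h}$, and put $W^\pi_h=\mathbb 1\{a_i=\pi_i(x_i)\ \forall i\le h\}/p(z_{1:h})$. Let $\widehat J(\pi,v)$ be the sample mean of
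$$\sum_{h\le L}W_h^\pi r_h+W_L^\pi\, v_{L+1}(x_{L+1}).\tag{3}$$
Choose $\hat f\in\mathcal F$ to maximize $\min_{v\in\mathcal V}\widehat J(\pi^{\hat f},v)$.

3. **Search the second part.** Run $A^{H-L}n$ episodes that follow $\pi^{\hat f}$ for $L$ steps and then act uniformly. Choose $u\in\mathcal F$ to maximize the sample mean of
$$A^{H-L}\,\mathbb 1\{a_h=\pi_h^u(x_h)\ \forall h>L\}\sum_{h\le H}r_h.\tag{4}$$
Set $f^+=(\hat f_1,\dots,\hat f_L,u_{L+1},\dots,u_H)$.

4. **Verify.** Run $\pi^f$ and $\pi^{f^+}$ for $n$ episodes each. If the average return of $\pi^{f^+}$ is higher by at least $\alpha/4$, set $f\leftarrow f^+$. Otherwise return $f$.

The algorithm serves to establish the statistical rate. We make no claim about its running time.

## 4 Search Volume

The two searches cost $B(L,k)$ and $A^{H-L}$. Our complexity measure is the value at which these costs cross.

**Definition 2 (search volume).** For a margin $\Delta$ and $\alpha\in(0,1]$, let

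$$\Psi(H,k)=\max_{0\le L\le H}\min\{B(L,k),\,A^{H-L}\},\qquad \kappa(\alpha)=\sup\{j\in\mathbb N_0:(1-\Delta)^j\ge\alpha\}.$$

Thus $\kappa(\alpha)$ is the number of times that a value of $1$ can lose a $\Delta$-fraction and remain at least $\alpha$. It is infinite when $\Delta=0$.

**Lemma 1.**

(a) $\Psi(H,k)\le A^{\lfloor H/2\rfloor}$, with equality if $k\ge H/2$.

(b) If $1\le k\le\lfloor H/2\rfloor/\log_2(2H)$, then $\big(\frac{HA}{4k}\big)^k\le\Psi(H,k)\le\big(\frac{eHA}{k}\big)^k$.

(c) Some $L\in[H]$ satisfies $B(L,k)\le A\,\Psi(H,k)$ and $A^{H-L}\le\Psi(H,k)$.

## 5 Theoretical Guarantees

**Theorem 1 (Sample Complexity Upper Bound).** *Suppose Assumption 1 holds and $Q^\star$ has margin $\Delta\in[0,1)$. Let $\mathsf{expl}$ be any exploration mapping and $\alpha,\delta\in(0,1)$. With $k=\kappa(\alpha/8)$ and $L$ from Lemma 1(c), Algorithm 1 uses*

$$O\left(\frac{A\,\Psi(H,\kappa(\alpha/8))+H^2}{\alpha^3}\,\ln\frac{2H|\mathcal F|}{\alpha\delta}\right)$$

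*episodes. With probability at least $1-\delta$, it returns an $f$ with $\alpha(f,\mathcal F)<\alpha$.*

If all $\lambda$-suboptimal functions have gap at least $\alpha$, the output is therefore $\lambda$-optimal. No dimension of the MDP appears in the bound.

### 5.1 Lower Bound

The next result shows that the factor $d$ in (1) cannot be improved until $d$ reaches the search volume.

**Theorem 2 (Sample Complexity Lower Bound).** *Let $H\ge4$, $\Delta\in[0,1/2]$ and $\varepsilon\in(0,1/H]$. Put $\Gamma=32H^2(A/\varepsilon)^{3/2}$ and let $\alpha\in(0,1/\Gamma]$. For every $d$ with*

$$A^3\le d\le\Psi(H,\kappa(\Gamma\alpha)),$$

*there are a class $\mathcal F$ with $\ln|\mathcal F|\le H^2\ln(2A)$ and a finite family of MDPs with the following properties.*

*(a) In each MDP, Assumption 1 holds, $Q^\star$ has margin $\Delta$, $V^\star=1$, and the Bellman Eluder dimension is $\widetilde O(d+AH^2)$.*

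*(b) In each MDP, every suboptimal $f\in\mathcal F$ has $\alpha(f,\mathcal F)\ge\alpha$ under ε-greedy.*

*(c) If the MDP is drawn uniformly from the family, every algorithm has expected return at most $5/8$ in each episode $t\le d/(32A^3H)$.*

The algorithm in (c) may know the family and explore in any way it likes. For a concrete case, take $A=2$, $\Delta=0$, $\varepsilon=1/H$, $\alpha=1/\Gamma$ and $d=2^{\lfloor H/2\rfloor}$. Then $H$, $\ln|\mathcal F|$ and $1/\alpha$ are all polylogarithmic in $d$, but $d/\mathrm{polylog}(d)$ episodes are necessary. On this family, (1) shows that ε-greedy fitted Q-iteration is optimal among all algorithms up to polylogarithmic factors.

### 5.2 Minimax Rates Without a Dimension Bound

Fix $\varepsilon=1/H$, so that $\Gamma=32H^{7/2}A^{3/2}$. Consider all problems in which Assumption 1 holds, $\ln|\mathcal F|\le H^2\ln(2A)$, $Q^\star$ has margin $\Delta$, and every suboptimal function has gap at least $\alpha$. Let $\mathfrak n$ be the minimax number of episodes needed to return an optimal policy with probability $3/4$.

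**Corollary 1.** *For $H\ge4$, $\Delta\le1/2$ and $\alpha\le1/\Gamma$,*

$$\frac{\Psi(H,\kappa(\Gamma\alpha))}{32A^3H}-1\ \le\ \mathfrak n\ \le\ \mathrm{poly}(H,A,1/\alpha)\cdot\Psi(H,\kappa(\alpha/8)).$$

*(a) If $\Delta\le1/H$ and $\alpha\le1/(4\Gamma)$, then $\mathfrak n=A^{H/2}$ up to factors polynomial in $H$, $A$ and $1/\alpha$.*

*(b) Fix $A$ and $\Delta\in(0,1/2]$, and let $\alpha=H^{-p}$ with $4\le p\le H^{o(1)}$. As $H\to\infty$,*

$$(1-o(1))\frac{(p-7/2)\ln^2H}{\ln\frac1{1-\Delta}}\ \le\ \ln\mathfrak n\ \le\ (1+o(1))\frac{p\,\ln^2H}{\ln\frac1{1-\Delta}}.$$

In (b), the order of the exponent is always tight, and its leading constant is tight when $p\to\infty$.

For comparison, without a gap assumption the complexity of reaching constant accuracy is $A^H$ up to polynomial factors. Importance sampling attains this rate (Kearns et al., 1999), and a tree with one rewarding leaf requires it (Krishnamurthy et al., 2016). That tree has a small complete class and every margin $\Delta<1$. So a margin alone saves nothing, a large gap alone saves a square root, and the two together give a quasi-polynomial rate.

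### 5.3 Proof Sketches

**Upper bound.** Let $\pi'$ be the better policy in Definition 1. By (2), every function in $\mathcal V$ is nearly Bellman consistent along $\pi'$. This has two consequences.

First, each $v\in\mathcal V$ approximately upper bounds the reward that $\pi'$ collects after step $L$. Since $Q^\star\in\mathcal V$, the minimum over $\mathcal V$ also lower bounds the optimal continuation value of any policy. The first part can thus be chosen without exploring the second, and the two search costs add.

Second, each deviation from $\pi^g$ loses a $\Delta$-fraction of the value predicted by $g$. Hence $\pi'$ earns almost all of its return within its first $k$ deviations. To state this, let $K_h$ count the steps $i\le h$ with $a_i\ne\pi^g_i(x_i)$, and define

$$I_h=\mathbb 1\{K_h\le k\},\qquad J(\pi,v)=\mathbb E_\pi\Big[\sum_{h\le L}I_hr_h+I_L\,v_{L+1}(x_{L+1})\Big],\qquad e_\pi(v)=\sum_{h\le H}\mathbb E_\pi|\mathcal E_hv|.$$

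**Lemma 2.** *If $g$ has margin $\Delta$, then every policy $\pi$ and every $v\in\mathcal F$ satisfy*

$$J(\pi,v)\ge V^\pi-(1-\Delta)^{k+1}-e_\pi(g)-e_\pi(v).$$

*The term $(1-\Delta)^{k+1}$ is omitted when $k=\infty$.*

**Lower bound.** We place a combination lock with hidden states before a tree with one rewarding leaf. The key of the lock lies in a Hamming ball and wins a prize. Failing to win the prize leads to the root of the tree, to which every function assigns value $1$. Winning and failing thus have the same backup, and a complete class need not distinguish the hidden states.

Random resets let ε-greedy cover the winning policy. They carry no information about the key, because they start from a fair hidden sign. Finally, a policy that knows the key must itself have a large gap. For this purpose the same key opens a gate, behind which ε-greedy is led to the rewarding leaf. Every suboptimal function then has a covered improvement, but a learner must still guess either the key or the leaf.

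## 6 Related Work

The closest work is Dann et al. (2022), whose setting and gap we use. Xu et al. (2024) extend the gap to multitask learning, and their bound also scales with $d$. Laidlaw et al. (2023) describe easy tasks on which bounds based on the gap are loose. Theorem 2 concerns the opposite situation, in which the gap is large and the task is hard.

Condition (2) is a form of partial coverage. Xie et al. (2021) obtain dimension-free offline guarantees under partial coverage, assuming completeness for the evaluation operator of every policy. Step 2 adapts their pessimism to the confidence set of Jin et al. (2021). Song et al. (2023) use only completeness for the optimality operator, together with online data, but they assume low bilinear rank.

Liu et al. (2026) prove that this weaker completeness and partial coverage do not suffice *offline*. Their construction assigns equal values to hidden states with different futures, and we use the same device. Our lower bound allows unrestricted interaction and has a matching upper bound. Chen and Jiang (2022) and Liu et al. (2026) also obtain polynomial bounds under an action gap when the data cover an *optimal* policy. Definition 1 only promises coverage of a *better* policy, and Corollary 1(b) shows that a margin then gives no polynomial bound.

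Other ingredients also have precedents. Hiding latent states behind large random observation sets appears in Sekhari et al. (2021) and Foster et al. (2022). Krishnamurthy et al. (2025) construct locks on which resets are uninformative for agnostic policy learning, and Li (2026) proves lower bounds for realizable policy classes with resets. Neither gives the learner a complete value class. Random termination was used to create action gaps by Wang et al. (2021). Searching by the number of deviations from a heuristic is the idea of limited discrepancy search (Harvey and Ginsberg, 1995).

## 7 Conclusion and Future Work

A large myopic exploration gap does not replace a structural assumption. The linear dependence on $d$ in (1) is necessary for all algorithms up to the search volume, and it can be removed beyond that point.

We have not optimized the polynomial factors. For $\Delta>1/H$, our two bounds also differ by a polynomial rescaling of $\alpha$. Theorem 1 is stated for finite classes because it needs uniform convergence over greedy policies, which sup-norm covers of $\mathcal F$ do not provide. It would be interesting to remove the rescaling and to extend the lower bound to constant $\varepsilon$.

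## References

- Chen, J. and Jiang, N. Offline reinforcement learning under value and density-ratio realizability: the power of gaps. UAI, 2022.
- Dann, C., Mansour, Y., Mohri, M., Sekhari, A., and Sridharan, K. Guarantees for epsilon-greedy reinforcement learning with function approximation. ICML, 2022. arXiv:2206.09421.
- Foster, D., Krishnamurthy, A., Simchi-Levi, D., and Xu, Y. Offline reinforcement learning: fundamental barriers for value function approximation. COLT, 2022.
- Harvey, W. and Ginsberg, M. Limited discrepancy search. IJCAI, 1995.
- Jin, C., Liu, Q., and Miryoosefi, S. Bellman Eluder dimension: new rich classes of RL problems, and sample-efficient algorithms. NeurIPS, 2021. arXiv:2102.00815.
- Kearns, M., Mansour, Y., and Ng, A. Approximate planning in large POMDPs via reusable trajectories. NeurIPS, 1999.
- Krishnamurthy, A., Agarwal, A., and Langford, J. PAC reinforcement learning with rich observations. NeurIPS, 2016.
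- Krishnamurthy, A., Li, G., and Sekhari, A. The role of environment access in agnostic reinforcement learning. arXiv:2504.05405, 2025.
- Laidlaw, C., Russell, S., and Dragan, A. Bridging RL theory and practice with the effective horizon. NeurIPS, 2023.
- Li, G. The sample complexity of policy learning with mu-resets. arXiv:2608.07772, 2026.
- Liu, H., Snyder, B., and Wei, C.-Y. On the complexity of offline reinforcement learning with Q\*-approximation and partial coverage. arXiv:2602.12107, 2026.
- Sekhari, A., Dann, C., Mohri, M., Mansour, Y., and Sridharan, K. Agnostic reinforcement learning with low-rank MDPs and rich observations. NeurIPS, 2021.
- Song, Y., Zhou, Y., Sekhari, A., Bagnell, J. A., Krishnamurthy, A., and Sun, W. Hybrid RL: using both offline and online data can make RL efficient. ICLR, 2023.
- Wang, Y., Wang, R., and Kakade, S. An exponential lower bound for linearly realizable MDPs with constant suboptimality gap. NeurIPS, 2021.
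- Xie, T., Cheng, C.-A., Jiang, N., Mineiro, P., and Agarwal, A. Bellman-consistent pessimism for offline reinforcement learning. NeurIPS, 2021.
- Xu, Z., Xu, Z., Jiang, R., Stone, P., and Tewari, A. Sample efficient myopic exploration through multitask reinforcement learning with diverse tasks. ICLR, 2024.

## A Proofs for the Search Volume and the Minimax Rates

**Proof of Lemma 1.** (a) We have $B(L,k)\le A^L$, with equality for $k\ge L$. The maximum of $\min\{L,H-L\}$ is attained at $L=\lfloor H/2\rfloor$.

(b) The upper bound follows from $B(H,k)\le A^k(eH/k)^k$. For the lower bound, take $L=\lceil H/2\rceil$. Then $B(L,k)\ge(L/k)^k(A-1)^k\ge(HA/4k)^k$ and $A^{H-L}\ge A^{k(1+\log_2H)}\ge(HA)^k$.

(c) Let $L$ be the least index with $B(L,k)\ge A^{H-L}$. Then $1\le L\le H$ and $A^{H-L}\le\Psi$. Minimality gives $B(L-1,k)\le\Psi$. Finally, $B(L,k)\le A\,B(L-1,k)$. ∎

**Proof of Corollary 1.** The upper bound is Theorem 1 with $\delta=1/4$. For the lower bound, let $d=\Psi(H,\kappa(\Gamma\alpha))$. There is nothing to prove if $d<A^3$. Otherwise, run a minimax learner on the family of Theorem 2 and execute its output in episode $\mathfrak n+1$. That episode has expected return at least $3/4$, so $\mathfrak n+1>d/(32A^3H)$.

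In case (a), $(1-\Delta)^H\ge1/4\ge\Gamma\alpha$. Both radii are therefore at least $H$, and Lemma 1(a) applies.

In case (b), write $\ell=\ln\frac1{1-\Delta}$. The two radii are $(p-7/2)\ell^{-1}\ln H+O(1)$ and $p\,\ell^{-1}\ln H+O(1)$. Both are $H^{o(1)}$, so Lemma 1(b) gives $\ln\Psi(H,k)=(1+o(1))\,k\ln H$ for each. The polynomial factors contribute only $O(p\ln H)$ to the logarithm. ∎

## B Proof of Sample Complexity Lower Bound

### B.1 Construction

**Parameters.** Write $\kappa=\kappa(\Gamma\alpha)$ and set

$$m=\lfloor\log_Ad\rfloor-2\ge1,\qquad L=H-m-2.$$

Since $d\le\Psi(H,\kappa)$, some $L_0\ge1$ has $B(L_0,\kappa)\ge d$ and $A^{H-L_0}\ge d$. The second inequality gives $L\ge L_0$, so $B(L,\kappa)\ge d$. Hence there is a $k\le\min\{\kappa,L\}$ for which $\Theta=\{z\in\mathcal A^L:|z|=k\}$ has at least $d/H$ elements. It follows that

$$N:=\min\{|\Theta|,A^m\}\ge d/(A^3H),\qquad A^m\le d.$$

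Let $\gamma=1-\max\{\Delta,1/H\}$. Since $(1-1/H)^H\ge1/4$ and $k\le\min\{\kappa,H\}$,

$$\tfrac12\le\gamma\le1-\tfrac1H,\qquad \gamma^k\ge(1-\Delta)^k/4\ge\Gamma\alpha/4.\tag{5}$$

Put $s(0)=1$ and $s(a)=\gamma$ for $a\ne0$, and let $M=8N^2H^2$. The family is indexed by a *key* $\theta\in\Theta$, a *leaf* $\phi\in\mathcal A^m$ and a bijection $\chi:\{+,-\}\times[M]\to[2M]$.

**Sink.** The state space is layered, and each layer after the first contains an absorbing sink. At every state other than a tree node or the sink, action $a$ leads to the sink with probability $1-s(a)$ and then pays nothing. The rules below apply otherwise, in which case we say that the agent *survives*. Unspecified rewards are zero.

**Lock (steps $2,\dots,L+1$).** Step $i+1$ is called stage $i$. A latent lock state at stage $i$ is a triple $(\tau,n,\sigma)$. It consists of a track $\tau\in\{\mathsf P,\mathsf G\}$ (prize or gate), a counter $0\le n<i$ and a sign $\sigma\in\{+,-\}$.

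Whenever the process enters a latent lock state, it draws a fresh uniform $\xi\in[M]$. The actual state is $(\tau,n,y)$, with *tag* $y=\chi(\sigma,\xi)$. For fixed $\chi$ the tag determines the sign, so this defines an MDP.

Action $a$ at stage $i$ keeps the track and increases the counter by $\mathbb 1\{a\ne0\}$. If $a=\theta_i$, the sign is unchanged. If $a\ne\theta_i$, the sign becomes a fresh fair coin on track $\mathsf P$ and becomes $-$ on track $\mathsf G$. After the update at stage $L$, the next state is:

- $\mathsf{prize}$, if the track is $\mathsf P$, the counter is $k$ and the sign is $+$;
- $\mathsf{open}$, if the track is $\mathsf G$ and the sign is $+$;
- $\mathsf{closed}$, otherwise.

**Start (step 1).** Action $0$ leads to $(\mathsf P,0,+)$. A nonzero action leads to $(\mathsf G,0,+)$ with probability $1/2$, and otherwise causes a *reset*. A reset draws $(i,n)$ uniformly subject to $0\le n<i\le L$. The agent stays in a waiting state $w_{i,n}$ during stages $1,\dots,i-1$. It then enters $(\mathsf P,n,\sigma)$ at stage $i$, where $\sigma$ is a fresh fair coin.

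**Exit (step $L+2$).** The state $\mathsf{prize}$ pays $1$ and leads to the sink. The state $\mathsf{closed}$ leads to the root of the tree. At $\mathsf{open}$, action $0$ leads to the root and a nonzero action starts a *tour*.

**Tree (steps $L+3,\dots,H$).** Step $L+2+j$ is called level $j$. Its nodes are the words $u\in\mathcal A^{j-1}$. Action $a$ leads from $u$ to $ua$ if $j<m$, and pays $\mathbb 1\{ua=\phi\}$ if $j=m$. A tour draws $l$ uniformly from $[m]$. The agent stays in a state $t_l$ during levels $1,\dots,l-1$ and enters the node $\phi_{1:l-1}$ at level $l$.

**Function class.** All functions vanish at the sink and ignore tags. The *default* function equals $s(a)$ at every other state.

- At step 1, the class contains only the default function.
- At each lock stage, it contains the default function and one function for each $b\in\mathcal A$. The latter equals $\mathbb 1\{a=b\}$ at lock states and $s(a)$ at waiting states.
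- At the exit, it contains one function for each $q\in\{0,\frac1m,\dots,1\}$. This function equals $q\,s(a)$ at $\mathsf{open}$ for $a\ne0$, and agrees with the default elsewhere.
- At level $j$, it contains one function for each $\nu\in\mathcal A^j$ and bits $b_{j+1},\dots,b_m$. This function equals $\mathbb 1\{ua=\nu\}$ at $(u,a)$ and $b_l\,s(a)$ at $(t_l,a)$.

The class does not depend on $(\theta,\phi,\chi)$. Its size satisfies

$$\ln|\mathcal F|\le L\ln(A+1)+\ln(m+1)+m^2\ln(2A)\le H^2\ln(2A).$$

### B.2 Completeness, Margin and Dimension

At level $m$, the backup of zero is the function with $\nu=\phi$. Now consider the function $(\nu,b)$ at level $j+1$. Its backup has the word $\nu_{1:j}$, the same bits $b_{j+2},\dots,b_m$, and the new bit $b_{j+1}=\mathbb 1\{\nu_{1:j}=\phi_{1:j}\}$. It therefore lies in the class.

Every function at level 1 has value $1$ at the root. Its backup is the exit function with $q=(1+\sum_{l\ge2}b_l)/m$.

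At steps $2,\dots,L+2$, every function has $f_h(x)=1$ at all states other than the sink. Its backup is thus the default function.

This proves completeness. Backward induction then gives $Q^\star\in\mathcal F$ and $V^\star=1$. By inspection, every function in the class has margin $1-\gamma\ge\Delta$.

By completeness, the residuals also ignore tags. With tags removed, each layer has at most $n_0=A^m+AH^2$ state-action pairs. Hence $\mathbb E_\pi[\mathcal E_hf]$ is the inner product of a probability vector that depends on $\pi$ and a vector in $[-1,1]^{n_0}$ that depends on $f$. Lemma 4 with $\zeta=\sqrt{n_0}$ completes the proof of (a).

### B.3 Value of the Myopic Exploration Gap

Fix $f\in\mathcal F$. Its greedy policy plays a fixed word $z\in\mathcal A^L$ at lock states, the same on both tracks. From the root it plays a fixed word $\psi\in\mathcal A^m$. At all states other than lock states and tree nodes it plays $0$. In particular, it starts on track $\mathsf P$.

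Given that it survives the lock, this policy wins the prize with probability $1$ if $z=\theta$, with probability $1/2$ if $z\in\Theta\setminus\{\theta\}$, and with probability $0$ otherwise. Therefore

$$V^f=\gamma^{|z|}\ \text{ if }\psi=\phi,\qquad V^f=\gamma^k\ \text{ if }\psi\ne\phi,\ z=\theta,\qquad V^f\le\gamma^k/2\ \text{ otherwise.}\tag{6}$$

Let $\tilde\mu$ be the occupancy measure of the ε-greedy policy of $f$, and put $\rho=\varepsilon/A$. We call $\pi$ *$c$-covered* if $\mu_h^\pi(x,a)\le c\,\tilde\mu_h(x,a)$ for all $h$, all $a$ and all $x$ other than the sink. Residuals vanish at the sink, so this implies (2) for $\pi$. All policies considered here ignore tags, so it suffices to compare occupancies of latent states.

The ε-greedy policy takes each action with probability at least $\rho$ and the greedy action with probability at least $1-\varepsilon$. Since $(1-\varepsilon)^H\ge1/4$, the policy $\pi^f$ is $4$-covered.

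Consider a latent state $(\mathsf P,n,\sigma)$ at stage $i$ and an action $a$. The ε-greedy policy reaches this pair if it takes a nonzero first action, survives, resets to $(i,n)$, waits with action $0$, draws $\sigma$ and plays $a$. This has probability at least

$$\rho\cdot\gamma\cdot\frac12\cdot\frac{2}{L(L+1)}\cdot\frac14\cdot\frac12\cdot\rho\ \ge\ \frac1{c_0},\qquad c_0=\frac{16H^2}{\rho^2}.$$

During the lock, greedy policies visit only track $\mathsf P$ and the sink. Hence every $\pi'\in\Pi_{\mathcal F}$ is $c_0$-covered through step $L+1$. The same ratio then holds for the three exit states. From there, ε-greedy follows $\pi^f$ at a cost of at most a factor $4$. We obtain:

> (∗) If $\pi'\in\Pi_{\mathcal F}$ agrees with $\pi^f$ at steps $L+2,\dots,h$, then it is $4c_0$-covered through step $h$.

Now let $f$ be suboptimal. There are three cases.

**Case 1: $\psi\ne\phi$ and $z\ne\theta$.** Change the lock components of $f$ so that its greedy policy plays $\theta$. The new function lies in the product class. By (6) the return increases by at least $\gamma^k/2$. By (∗), $\alpha(f,\mathcal F)\ge\gamma^k\rho/(16H)$.

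**Case 2: $\psi=\phi$.** Suboptimality implies $|z|\ge1$. Replace the lock components by default functions. The return increases by $1-\gamma^{|z|}\ge1/H$. By (∗), $\alpha(f,\mathcal F)\ge\rho/(8H^2)$.

**Case 3: $\psi\ne\phi$ and $z=\theta$.** Suboptimality implies $k\ge1$. Let $\pi'$ be the greedy policy of $Q^\star$, which gains $1-\gamma^k\ge1/H$. All greedy policies agree at the exit, so (∗) covers $\pi'$ through step $L+2$. Apart from the sink, $\pi'$ visits only the pair $(\phi_{1:l-1},\phi_l)$ at level $l$.

The ε-greedy policy reaches this pair if it survives while doing the following. It takes a nonzero first action, enters track $\mathsf G$, plays its greedy word $\theta$, takes a nonzero action at $\mathsf{open}$, draws $l$, waits with action $0$ and plays $\phi_l$. The greedy steps together cost at most a factor $4$, so the probability is at least

$$\frac14\cdot\frac{\rho\gamma}{2}\cdot\gamma^k\cdot\frac{\rho\gamma}{m}\cdot\rho\ \ge\ \frac{\rho^3\gamma^k}{32m}.$$

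Thus $c=64H^2/(\rho^3\gamma^k)$ is feasible, and $\alpha(f,\mathcal F)\ge\rho^{3/2}\gamma^{k/2}/(8H^2)$.

In all three cases, $\alpha(f,\mathcal F)\ge\gamma^k\rho^{3/2}/(8H^2)=4\gamma^k/\Gamma$. By (5) this is at least $\alpha$, which proves (b).

### B.4 Performance of an Arbitrary Algorithm

Draw $\theta$, $\phi$ and $\chi$ independently and uniformly, and fix $t\le N/32$. We compare the first $t$ episodes with two simpler processes.

**Removing the tags.** In the *ideal process*, the signs evolve as before. The displayed tags, however, are the successive entries of an independent uniform permutation of $[2M]$.

In the real process, reveal the values of $\chi$ only when they are needed. As long as the indices $\xi$ are distinct, each pair $(\sigma,\xi)$ is new. Its tag is then uniform among the unused tags, conditionally on everything so far. At most $tH$ indices are drawn, and they are independent and uniform. The two processes can therefore be coupled to agree except with probability $(tH)^2/(2M)\le1/16$.

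**Removing the key and the leaf.** The *null process* has no signs, and it differs from the ideal process in three ways:

- Track $\mathsf G$ always exits to $\mathsf{closed}$.
- Track $\mathsf P$ exits to $\mathsf{prize}$ with probability $1/2$ if the counter equals $k$, and to $\mathsf{closed}$ in all other cases.
- The tree pays nothing.

The null process does not involve $(\theta,\phi)$, and each of its episodes has expected return at most $1/2$.

Call an episode a *hit* if $(a_2,\dots,a_{L+1})=\theta$ or $(a_{L+3},\dots,a_H)=\phi$. For fixed $(\theta,\phi)$, we claim that observations in the ideal and null processes have the same conditional laws until a hit occurs.

Before the exit, the observations in the ideal process do not depend on the signs, and they follow the same rules as in the null process. The history through action $a_{L+1}$ is therefore independent of the sign coins of the current episode. Suppose the agent survives the lock and $(a_2,\dots,a_{L+1})\ne\theta$.

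- On track $\mathsf G$, some action was wrong, so the final sign is $-$.
- On track $\mathsf P$ entered with $a_1=0$, some action was wrong. The final sign is the coin drawn at the last wrong action.
- On track $\mathsf P$ entered by a reset, the final sign is the coin drawn at the last wrong action after entry. If there was no such action, it is the entry coin.

In the last two cases, the observed history and $\theta$ determine which coin is used, so the final sign is conditionally fair. The exit thus has the same law as in the null process. In particular it is not $\mathsf{open}$, so the tree can only be entered at its root. The tree then pays nothing unless the agent plays $\phi$. No sign is carried over to the next episode, and the claim follows.

The two processes can thus be coupled to agree unless the null run contains a hit. Its actions are independent of $(\theta,\phi)$. Each episode is therefore a hit with probability at most $1/|\Theta|+A^{-m}\le2/N$.

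Combining the two couplings, the expected return in episode $t$ of the real process is at most

$$\frac12+\frac{2t}N+\frac1{16}\le\frac58.$$

Since $N\ge d/(A^3H)$, this proves (c). ∎

## C Proofs for the Sample Complexity Upper Bound

**Proof of Lemma 2.** First let $k<\infty$. Set $K_0=0$ and $w_h=(1-\Delta)^{\max\{k+1-K_h,\,0\}}$. The weight $w_h$ is determined by the history through $a_h$, and $1-I_h\le w_h\le1$. Moreover,

$$w_h\,g_h(x_h,a_h)\le w_{h-1}\,g_h(x_h).$$

This is an equality if $a_h=\pi_h^g(x_h)$. Otherwise it follows from the margin and from $(1-\Delta)w_h\le w_{h-1}$. Hence

$$\mathbb E_\pi\big[w_h(r_h+g_{h+1}(x_{h+1}))\big]=\mathbb E_\pi\big[w_h(g_h(x_h,a_h)-\mathcal E_hg)\big]\le\mathbb E_\pi[w_{h-1}g_h(x_h)]+\mathbb E_\pi|\mathcal E_hg|.$$

Summing over $h$ and using $g_1(x_1)\le1$ gives

$$\mathbb E_\pi\sum_h(1-I_h)r_h\le\mathbb E_\pi\sum_hw_hr_h\le(1-\Delta)^{k+1}+e_\pi(g).\tag{7}$$

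For $k=\infty$, the left side of (7) is zero.

Next, for $h>L$, the inequality $v_h(x_h,a_h)\le v_h(x_h)$ gives

$$\mathbb E_\pi\big[I_L(r_h+v_{h+1}(x_{h+1}))\big]\le\mathbb E_\pi[I_Lv_h(x_h)]+\mathbb E_\pi|\mathcal E_hv|.$$

Sum this over $h>L$, and use $I_h\le I_L$ and $r_h\ge0$. The result is

$$\mathbb E_\pi\sum_{h>L}I_hr_h\le\mathbb E_\pi[I_Lv_{L+1}(x_{L+1})]+e_\pi(v).$$

Thus $J(\pi,v)\ge\mathbb E_\pi\sum_hI_hr_h-e_\pi(v)$, and (7) completes the proof. ∎

**Proof of Theorem 1.** Consider one round. Conditionally on the past, each batch consists of i.i.d. episodes, so Lemma 3 applies to it.

*Concentration in Step 1.* Fix $h$, $u\in\mathcal F_h$ and $w\in\mathcal F_{h+1}$. With $y=r_h+w(x_{h+1})$, define

$$Z=(u(x_h,a_h)-y)^2-((\mathcal T_hw)(x_h,a_h)-y)^2.$$

Its mean is $\eta=\mathbb E_{\mathsf{expl}(f)}[(u-\mathcal T_hw)^2]\le1$. Also $|Z|\le4|u-\mathcal T_hw|\le4$, so $\mathbb EZ^2\le16\eta$. Let $n_1=H^2n$. By Lemma 3 and the AM-GM inequality, except with probability $2e^{-\iota}$,

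$$\big|\mathcal L_h(u,w)-\mathcal L_h(\mathcal T_hw,w)-n_1\eta\big|\le n_1\eta/2+20\iota.$$

Suppose this holds for all $(h,u,w)$. Taking $w=Q^\star_{h+1}$ shows that $Q^\star\in\mathcal V$, so a valid $g$ exists. For $v\in\mathcal V$, take $(u,w)=(v_h,v_{h+1})$. By completeness the loss difference is at most $20\iota$, so $\eta\le80\iota/n_1$. For large $C$ this gives

$$\mathbb E_{\mathsf{expl}(f)}[(\mathcal E_hv)^2]\le\Big(\frac{\alpha}{16H}\Big)^2\quad\text{for all }v\in\mathcal V\text{ and }h\in[H].\tag{8}$$

*Concentration in Step 2.* A trajectory up to $x_{h+1}$ determines $z_{1:h}$. Its likelihood under the sampling rule is $p(z_{1:h})$ times a product of transition and reward terms. Its likelihood under $\pi\in\Pi_{\mathcal F}$ is $\mathbb 1\{a_i=\pi_i(x_i)\ \forall i\le h\}$ times the same product.

Further, $p(z_{1:h})\ge1/B(L,k)$ if $K_h\le k$, and $p(z_{1:h})=0$ otherwise. So (3) has mean $J(\pi,v)\le2$ and lies in $[0,2B(L,k)]$. Its variance is therefore at most $4B(L,k)$. For large $C$, each of the at most $|\mathcal F|^2$ estimates is within $\alpha/32$ of its mean, except with probability $2e^{-\iota}$.

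*Concentration in Steps 3 and 4.* The variable (4) lies in $[0,A^{H-L}]$. Its mean is the return of following $\pi^{\hat f}$ for $L$ steps and $\pi^u$ afterwards. The same argument gives accuracy $\alpha/32$ for each $u$, and for the two averages in Step 4.

A union bound over these events gives failure probability at most $10H|\mathcal F|^2e^{-\iota}$ per round. Over all rounds, it is at most $\delta$. Assume from now on that no failure occurs.

*Improvement.* Suppose $\alpha(f,\mathcal F)\ge\alpha$. Choose $(\pi',c)$ satisfying (2) with $V^{\pi'}\ge V^f+\alpha\sqrt c$. By (2), (8) and Jensen's inequality, $e_{\pi'}(v)\le\alpha\sqrt c/16$ for all $v\in\mathcal V$, including $g$. The choice of $k$ gives $(1-\Delta)^{k+1}<\alpha/8$ whenever $k$ is finite. Lemma 2 and $c\ge1$ now yield

$$\min_{v\in\mathcal V}J(\pi',v)\ge V^f+\alpha\sqrt c-\frac\alpha8-\frac{\alpha\sqrt c}8\ge V^f+\frac{3\alpha}4.$$

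Since $Q^\star\in\mathcal V$, the choice of $\hat f$ implies

$$J(\pi^{\hat f},Q^\star)\ge\min_{v\in\mathcal V}\widehat J(\pi^{\hat f},v)-\frac\alpha{32}\ge\min_{v\in\mathcal V}\widehat J(\pi',v)-\frac\alpha{32}\ge V^f+\frac{11\alpha}{16}.$$

Dropping the indicators from $J(\pi^{\hat f},Q^\star)$ can only increase it. The resulting quantity is the return of the candidate $u=Q^\star$ in Step 3. That step loses at most another $\alpha/16$, so $V^{f^+}\ge V^f+5\alpha/8$. Step 4 therefore accepts $f^+$.

*Termination.* Every accepted replacement raises the true return by at least $\alpha/4-\alpha/16>\alpha/8$. Returns lie in $[0,1]$, so Step 4 rejects within $8/\alpha+1\le9/\alpha$ rounds. By the preceding argument, the function it then returns has $\alpha(f,\mathcal F)<\alpha$.

Each round uses $\big(H^2+B(L,k)+A^{H-L}+2\big)\,n$ episodes. Lemma 1(c) gives the stated total. ∎

## D Supporting Technical Results

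**Lemma 3 (Bernstein's inequality).** *Let $X_1,\dots,X_n$ be i.i.d. with variance at most $\sigma^2$ and $|X_i-\mathbb EX_i|\le b$. With probability at least $1-2e^{-\iota}$,*

$$\Big|\sum_i(X_i-\mathbb EX_i)\Big|\le\sqrt{2n\sigma^2\iota}+\tfrac23b\,\iota.$$

**Lemma 4 (Jin et al., 2021, Proposition 11).** *Suppose that for each $h$ there are maps $P_h,E_h:\mathcal F\to\mathbb R^{n_0}$ such that, for all $f,g\in\mathcal F$,*

$$\mathbb E_{\pi^g}[\mathcal E_hf]=\langle P_h(g),E_h(f)\rangle,\qquad \|P_h(g)\|_2\,\|E_h(f)\|_2\le\zeta.$$

*Then the Bellman Eluder dimension at scale $\omega$ is $O\big(1+n_0\ln(1+\zeta/\omega)\big)$.*
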